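# Sharp Stability Conditions for One- and Multistep Discretizations of Index 2 Gradient Systems in Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuhn-Tucker points of a constrained minimization problem can be computed by integrating a differential algebraic equation (DAE) of index 2. Schropp proved that half-explicit Runge-Kutta and BDF-like methods with small constant step size converge if all equilibria are hyperbolic. We characterize the methods that converge. We assume smooth data, regular constraints and a compact sublevel set of the constraint violation, and we relax hyperbolicity to the Kurdyka-Łojasiewicz inequality.

For small constant step sizes, a consistent, zero-stable, irreducible multistep method $(\rho,\sigma)$ yields convergent iterates and bounded multipliers for all such problems if and only if $\rho$ is strictly stable and $\sigma$ satisfies the root condition. The multipliers always converge as well if and only if, in addition, $\sigma$ has no zero on the unit circle. For consistent Runge-Kutta methods with invertible matrix, the corresponding conditions on the stability function are $|R(\infty)|\le1$, for convergence of the stage values with bounded multipliers, and $|R(\infty)|<1$, for convergence of all variables. Sufficiency follows from one theorem on general linear methods, which also admits small variable step sizes under uniform stability conditions.

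## 1 Introduction

One way of minimizing a function $f:D\to\mathbb R$, $D\subset\mathbb R^N$ open, subject to $g(u)=0$, $g:D\to\mathbb R^l$, is to follow the solutions of

$$
\dot u=-\nabla f(u)+G(u)^T\lambda,\qquad \dot v=-B(u)v,\qquad 0=g(u)-v. \tag{1.1}
$$

Here $G=Dg$, and the matrix $B(u)\in\mathbb R^{l,l}$ damps the constraint violation $v$. Inequality constraints are brought into this form by squared slack variables. The system (1.1) was proposed by Schropp [17]. It has index 2, and its equilibria are the Kuhn-Tucker points together with their multipliers.

To turn (1.1) into an algorithm one needs a discretization with the same long time behavior. The index 0 form was treated in [18]. The closest predecessor of this paper is Theorem 2.2 of [19], which concerns the index 2 form. It states that the iterates converge to an equilibrium under three restrictions:

- the method is a half-explicit Runge-Kutta method or a strictly stable BDF-like multistep method;
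- the step size is small and constant;
- all equilibria are hyperbolic.

For unconstrained problems it is well known that hyperbolicity can be replaced by the inequalities of Łojasiewicz [13] and Kurdyka [12]. See [1], [3], [5] for descent methods and one-step schemes, and [7] for BDF methods. Modified energies for multistep methods of high order are constructed in [15]. For constrained problems, Euler-type steps for the index 0 equation are studied under the name of landing methods, see [10], [16]. None of these schemes carries the multiplier recursion of an index 2 discretization.

That recursion is governed by the stability of the method at infinity, as is familiar from error estimates on bounded time intervals ([11], Chapter VII). The delicate methods are those that are only marginally stable at infinity, such as the trapezoidal rule and the Gauss methods. They do not damp parasitic modes, and they can be unstable for general index 2 problems (Ascher and Petzold [4]). A Gronwall estimate gives no control of these modes on $[0,\infty)$.

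In this paper we show that for (1.1) marginal stability at infinity suffices, and that it cannot be weakened. Theorem 2.1 proves global existence and convergence for a class of general linear methods with small variable step sizes, without hyperbolicity. Theorem 2.2 gives necessary and sufficient conditions for multistep methods and for Runge-Kutta methods with invertible matrix. Its counterexamples use exact starting values.

The main step is to measure the undamped modes in an orthonormal frame of the normal space which is transported along the iteration. In this frame they are forced only by the *squares* of the increments, and the gradient structure makes these summable. The idea of bounding a constraint violation by a sum of squared increments is known from projection-free schemes for harmonic maps, see Bartels [6] and Akrivis, Bartels, Ruggeri and Wang [2]. We also use Fletcher's penalty function [9] and the finite length argument of [1], [5].

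## 2 The main results

All norms are Euclidean. Let $K_t=\{u\in D\mid |g(u)|\le t\}$. For some $\tau,\eta>0$ we assume

**(A1)** $f,g\in C^3$, $B\in C^1$, and $K_\tau$ is compact.

**(A2)** $G(u)$ has rank $l$ and $v^TB(u)v\ge\eta|v|^2$ for $u\in K_\tau$, $v\in\mathbb R^l$.

These are the hypotheses of [19] in the minimization case, with boundedness expressed as compactness and with no special form imposed on $B$. Put $G^\dagger=G^T(GG^T)^{-1}$, $Q=G^\dagger G$ and $P=I-Q$. Vectors in the range of $Q(x)$ are called *normal* at $x$. Along solutions of (1.1) we have $\lambda=\psi(u)$ and $\dot u=F(u)$, where

$$
\psi=(GG^T)^{-1}(G\nabla f-Bg),\qquad F=-\nabla f+G^T\psi=-P\nabla f-G^\dagger Bg. \tag{2.1}
$$

Note that $GF=-Bg$. The zeros of $F$ in $K_\tau$ form the set $\mathcal E$ of Kuhn-Tucker points. At a point $\bar u\in\mathcal E$ we consider the following condition.

**(KL)** There is a continuous concave function $\varphi:[0,\bar t)\to[0,\infty)$ with $\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $(0,\bar t)$, such that
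$$\varphi'(f(u)-f(\bar u))\,|P(u)\nabla f(u)|\ge1$$
for all $u\in K_0$ near $\bar u$ with $0<f(u)-f(\bar u)<\bar t$.

If $\varphi(t)=ct^{1-\vartheta}$ with $\vartheta\in[\frac12,1)$, we call $\vartheta$ the exponent. For real analytic $f$ and $g$, (KL) holds with some exponent, by the Łojasiewicz inequality [13] in a chart of $K_0$. It also holds for data definable in an o-minimal structure [12]. At a hyperbolic equilibrium it holds with $\vartheta=\frac12$, since then $|F(u)|\ge c|u-\bar u|$ near $\bar u$, while $f(u)-f(\bar u)=O(|u-\bar u|^2)$ on $K_0$.

We now describe the methods. They propagate $y_n\in(\mathbb R^N)^r$ and $z_n\in(\mathbb R^l)^r$ by means of $s$ stages. Coefficient matrices act on the index of a tuple, while maps such as $G(x)$ act on each of its components. The two actions commute. A step of size $h_n>0$ reads

$$
\begin{aligned}
U&=C_ny_n+h_nA_n\dot U,& V&=C_nz_n+h_nA_n\dot V,\\
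\hat U&=\hat C_ny_n+h_n\hat A_n\dot U,& \hat V&=\hat C_nz_n+h_n\hat A_n\dot V,\\
y_{n+1}&=S_ny_n+h_nW_n\dot U,& z_{n+1}&=S_nz_n+h_nW_n\dot V,
\end{aligned} \tag{2.2}
$$

where, for $i=1,\dots,s$,

$$
\dot U_i=-\nabla f(U_i)+G(U_i)^T\Lambda_i,\qquad \dot V_i=-B(U_i)V_i,\qquad g(\hat U_i)=\hat V_i. \tag{2.3}
$$

We write $U^n,\hat U^n,V^n,\Lambda^n$ for the stages of step $n$. This is a general linear method (compare [8]) in which, as in [14], the constraint may be imposed at a second set of stages. Define

$$
M_n=S_n-W_n\hat A_n^{-1}\hat C_n,\qquad L_n=C_n-A_n\hat A_n^{-1}\hat C_n .
$$

For $f=0$, $g(u)=u$, $z_n=0$ the step reduces to $y_{n+1}=M_ny_n$, $U^n=L_ny_n$. Thus $M_n$ is the stability matrix at infinity.

Fix $e,e_*\in\mathbb R^r$ with $e_*^Te=1$. Let $\Pi=I-ee_*^T$ and $\mathbb 1=(1,\dots,1)^T$. We require, with constants $\Gamma\ge1$, $0<\kappa<1$ and for all $n\ge j\ge0$:

**(B1)** $\hat A_n$ is invertible. Its inverse and all coefficient matrices have norm at most $\Gamma$.

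**(B2)** $S_ne=e$ and $C_ne=\hat C_ne=\mathbb 1$. There are $q_n\in\mathbb R^r$ with $e_*^Tq_n=0$, $|q_n|\le\Gamma h_n$ and
$$S_nq_n+h_nW_n\mathbb 1=h_ne+q_{n+1}.$$

**(B3)** $|\Pi S_{n-1}\cdots S_j|\le\Gamma\kappa^{n-j}$.

**(B4)** $|M_{n-1}\cdots M_j|\le\Gamma$ and $|L_nM_{n-1}\cdots M_j|\le\Gamma\kappa^{n-j}$.

Empty products are the identity. Condition (B2) is consistency and (B3) is strict stability. Condition (B4) allows undamped modes at infinity, provided the stages $U$ do not see them. Here are the principal examples.

*Runge-Kutta methods* $(A,b)$ with $b^T\mathbb 1=1$. Take $r=1$, $y_n=u_n$, $z_n=v_n$, $e=e_*=1$ and $q_n=0$.

- If $A$ is invertible, put $\hat A=A$. Then $L=0$ and $M=R(\infty)=1-b^TA^{-1}\mathbb 1$. So (B1)–(B4) hold if $|R(\infty)|\le1$.
- For a half-explicit method, $A$ is strictly lower triangular with $A_{i+1,i}\ne0$ and $b_s\neq0$. Take $\hat U=(U_2,\dots,U_s,u_{n+1})$. Then $\hat A$ is triangular and invertible and $M=0$, so (B1)–(B4) hold.

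In both cases the step size sequence is arbitrary.

*Linear multistep methods* with constant step size,

$$
\sum_{i=0}^k\alpha_iu_{n+i}=h\sum_{i=0}^m\beta_i\dot u_{n+i},\qquad
\sum_{i=0}^k\alpha_iv_{n+i}=h\sum_{i=0}^m\beta_i\dot v_{n+i},\qquad g(u_{n+k})=v_{n+k}. \tag{2.4}
$$

Here $\alpha_k=1$, $\beta_m\ne0$, $m\le k$, and $\dot u_n,\dot v_n$ are the right-hand sides of (1.1) at $(u_n,v_n,\lambda_n)$. Let $\rho(\zeta)=\sum\alpha_i\zeta^i$ and $\sigma(\zeta)=\sum\beta_i\zeta^i$, and assume consistency, that is, $\rho(1)=0$ and $\rho'(1)=\sigma(1)$.

A polynomial satisfies the *root condition* if its zeros lie in the closed unit disc and those of modulus one are simple. The method is *zero-stable* if $\rho$ satisfies the root condition. It is *strictly stable* if, in addition, $1$ is the only zero of $\rho$ of modulus one.

To obtain (2.2), put
$$y_n=(u_n,\dots,u_{n+k-1},h\dot u_n,\dots,h\dot u_{n+m-1}),\qquad U=u_{n+m},\quad\hat U=u_{n+k},\quad\Lambda=\lambda_{n+m}.$$
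Then $\hat A=\beta_m$. Condition (B2) holds with $e=(1,\dots,1,0,\dots,0)^T$, the first unit vector $e_*$, and $q_n=h(0,1,\dots,k-1,1,\dots,1)^T$.

Both $S$ and $M$ are block triangular. The diagonal blocks of $S$ are the companion matrix of $\rho$ and a nilpotent shift. Those of $M$ are a nilpotent shift and the companion matrix of $\sigma/\beta_m$. Moreover $LM^k=0$. Hence (B3) means strict stability, and (B4) is the root condition for $\sigma$.

*BDF methods with variable step size.* Take $y_n=(u_n,\dots,u_{n+k-1})$, $e=\mathbb 1$, the last unit vector $e_*$, and $U=\hat U=u_{n+k}$. Let $h_n$ be the step leading to $u_{n+k}$, and let $q_n$ list the offsets of the stored grid points from the last one. Then $L_n=0$, and $M_n$ is a fixed nilpotent shift. Conditions (B1) and (B2) hold if the step ratios $\varrho_n=h_n/h_{n-1}$ stay in a compact subset of $(0,\infty)$.

For $k=2$, the matrix $S_n$ multiplies $u_{n+1}-u_n$ by $\varrho_n^2/(1+2\varrho_n)$. So (B3) holds if $\sup\varrho_n<1+\sqrt2$. For $k\le6$, the constant step matrix is a strict contraction in some norm on $\mathbb R^k/\mathbb Re$. By continuity, (B3) holds for ratios in a fixed interval around $1$.

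**Theorem 2.1** *Assume (A1), (A2), (B1)–(B4), and let $0\le\hat\tau<\tau$. There are $h_*,c>0$, depending on the method only through $\Gamma,\kappa,e,e_*,r,s$, such that the following holds whenever $u_0\in K_{\hat\tau}$ and*

$$
\Delta:=\sup_nh_n+|y_0-e\otimes u_0|+|z_0-e\otimes g(u_0)|\le h_* .
$$

*(i) The scheme (2.2), (2.3) has a solution for all $n$. There are points $x_n\in K_\tau$ with $\sum_n h_n|F(x_n)|^2\le c$ and*

$$
|y_n-e\otimes x_n|+|z_n-e\otimes g(x_n)|+|U^n-\mathbb 1\otimes x_n|+|\hat U^n-\mathbb 1\otimes x_n|+h_n|\Lambda^n|\le c\Delta .
$$

*In each step, $(U^n,V^n,h_n\Lambda^n)$ is the only solution of the stage equations within distance $1/c$ of $(\mathbb 1\otimes x_n,\mathbb 1\otimes g(x_n),0)$.*

*(ii) Let $t_n=\sum_{j<n}h_j\to\infty$. Then $U^n-\mathbb 1\otimes x_n$, $\hat U^n-\mathbb 1\otimes x_n$, $z_n$ and $P(x_n)(y_n-e\otimes x_n)$ tend to zero. The values $f(x_n)$ converge, and the accumulation points of $(x_n)$ form a connected subset of $\mathcal E$.*

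*(iii) Suppose in addition that (KL) holds at one accumulation point $\bar u$. Then $\sum_n|x_{n+1}-x_n|<\infty$, and $x_n$ and all $U_i^n,\hat U_i^n$ converge to $\bar u$. If (KL) holds with exponent $\vartheta$, their distance from $\bar u$ is*

$$
O(\exp(-c't_n))\ \text{ for }\vartheta=\tfrac12,\qquad O\big(t_n^{-(1-\vartheta)/(2\vartheta-1)}\big)\ \text{ for }\vartheta>\tfrac12,
$$

*with $c'>0$ and constants that may depend on the trajectory.*

*(iv) In the situation of (iii), suppose that $|M_{n-1}\cdots M_j|\le\Gamma\kappa^{n-j}$ for $n\ge j$. Then $y_n\to e\otimes\bar u$. If also $\inf h_n>0$, then $\Lambda^n\to\mathbb 1\otimes\psi(\bar u)$.*

For half-explicit and BDF-like methods $M$ is nilpotent. Hence Theorem 2.1 contains the minimization case of [19, Theorem 2.2]. We do not reconsider the existence statement which that theorem makes for non-gradient right-hand sides.

For the converse we use constant step sizes and exact starting values. Call a problem *admissible* if it satisfies (A1), (A2), and (KL) at every point of $\mathcal E$. We consider two properties of a multistep or Runge-Kutta method.

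**(P1)** For every admissible problem and every $u_0$ with $|g(u_0)|<\tau$, there are $h_*,c>0$ with the following property. For $0<h\le h_*$ the scheme has a solution for all $n$ whose multipliers are bounded by $c$ and whose points $\hat U_i^n$ converge to a common limit $\bar u\in\mathcal E$.

**(P2)** The same holds, and in addition $u_n\to\bar u$, $v_n\to0$, and the multipliers converge to $\psi(\bar u)$.

The points $\hat U_i^n$ are the iterates of a multistep method and the stage values of an implicit Runge-Kutta method.

**Theorem 2.2** *(a) Let (2.4) be consistent and zero-stable, and let $\rho$ and $\sigma$ have no common zero. Then (P1) holds if and only if the method is strictly stable and $\sigma$ satisfies the root condition. (P2) holds if and only if the method is strictly stable and all zeros of $\sigma$ lie in the open unit disc.*

*(b) A Runge-Kutta method with invertible $A$ and $b^T\mathbb 1=1$ has property (P1) if and only if $|R(\infty)|\le1$. It has property (P2) if and only if $|R(\infty)|<1$.*

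*(c) For strictly stable methods in (a), and for all methods in (b), these equivalences remain true if only problems with hyperbolic equilibria are admitted.*

In practical terms, the methods fall into three groups.

- The BDF methods with $k\le6$, the Radau IA and IIA methods, and the two- and three-step Adams-Bashforth methods have (P2).
- The trapezoidal rule, in the form (2.4), and all Gauss methods have (P1) but not (P2). The grid values of a Gauss method need not converge, but by Theorem 2.1 (i) their constraint defect is $O(h)$ for all time.
- The two-step Adams-Moulton method and the leapfrog rule have neither property.

For the Runge-Kutta methods covered by Theorem 2.1, any step size control with $h_n\le h_*$ and $\sum h_n=\infty$ may be used. Steps larger than $h_*$ are not covered. As in [19], the limit is a Kuhn-Tucker point of the equality constrained problem and need not be a minimum.

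## 3 Existence of the discrete dynamics

We work in a compact neighbourhood of $K_\tau$ on which $G$ has rank $l$. In this section the constants in $O(\cdot)$ and the constants $c_0,c_1,\dots$ depend only on the problem and on $\Gamma,\kappa,e,e_*,r,s$. In particular they do not depend on $n$ or on the small parameter $\varepsilon\in(0,1]$ used below. We decrease $\varepsilon$ finitely many times and choose $h_*$ last.

We first split the data into a base point $x$, a part $a$ compatible with the linearized constraint, and a normal defect $d$.

**Lemma 3.1** *Let $\bar x\in K_\tau$, and let $\xi=|y-e\otimes\bar x|+|z-e\otimes g(\bar x)|$ be sufficiently small. Then there are coordinates $(x,a,d)$ with*

$$
y=e\otimes x+a+d,\qquad z=e\otimes g(x)+G(x)a,\qquad e_*^Ta=0,\qquad P(x)d=0. \tag{3.1}
$$

*They satisfy $|a|+|d|=O(\xi)$ and*

$$
|x-\bar x|=O\big(|P(\bar x)(e_*^Ty-\bar x)|+|e_*^Tz-g(\bar x)|\big). \tag{3.2}
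$$

*Proof:* The map $\Xi(x,\nu)=(x+G(x)^T\nu,\,g(x))$ has an invertible derivative at $(\bar x,0)$, because $GG^T$ is invertible. By compactness it has a local inverse whose radius and Lipschitz constant are uniform in $\bar x$. Solve $\Xi(x,\nu)=(e_*^Ty,e_*^Tz)$. The point $(\bar x+Q(\bar x)(e_*^Ty-\bar x),\,g(\bar x))$ has the form $\Xi(\bar x,\bar\nu)$ with small $\bar\nu$, and comparison with it gives (3.2). Now set

$$
a=P(x)(y-e\otimes x)+G^\dagger(x)(z-e\otimes g(x)),\qquad d=y-e\otimes x-a. \tag{3.3}
$$

The remaining assertions follow directly. ∎

Next we analyse a single step, omitting the index $n$.

**Lemma 3.2** *Let $(y,z)$ have the form (3.1) with $x\in K_\tau$ and $h+|a|+|d|\le\varepsilon$. Put $\theta=h|F(x)|+|a|+|Ld|$. For small $\varepsilon$, the stage equations have exactly one solution $(U,V,h\Lambda)$ in a ball of fixed radius around $(\mathbb 1\otimes x,\mathbb 1\otimes g(x),0)$. The new values $(y^+,z^+)$ have coordinates $(x^+,a^+,d^+)$, and*

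$$
\begin{aligned}
|U-\mathbb 1\otimes x|+|\hat U-\mathbb 1\otimes x|+|x^+-x|&=O(\theta),\\
h|\Lambda-\mathbb 1\otimes\psi(x)|+|d^+|&=O(|d|+\theta),
\end{aligned} \tag{3.4}
$$

$$
e\otimes(x^+-x)+a^+=Sa+h(W\mathbb 1)\otimes F(x)+O(\varepsilon\theta), \tag{3.5}
$$

$$
Q(x)d^+=Md+O(\theta^2). \tag{3.6}
$$

*Proof:* Functions without argument are evaluated at $x$. Eliminate $\hat U,\hat V$ and regard $(U,V,h\Lambda)$ as the unknown. For $h=0$ and $a=d=0$, the centre of the ball is a solution. The Jacobian there is block triangular with diagonal blocks $I$, $I$ and $\hat A\otimes GG^T$. By (B1) and compactness the implicit function theorem applies uniformly. It gives local uniqueness and a solution within $O(\varepsilon)$ of the centre.

Put
$$\xi=|U-\mathbb 1\otimes x|+|V-\mathbb 1\otimes g|,\qquad \nu=hG^T(\Lambda-\mathbb 1\otimes\psi).$$
Since $h$ and $h\Lambda$ are $O(\varepsilon)$, equations (2.1) and (2.3) give

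$$
h\dot U=h\mathbb 1\otimes F+\nu+O(\varepsilon\xi),\qquad h\dot V=h\mathbb 1\otimes GF+O(\varepsilon\xi). \tag{3.7}
$$

Hence $X=\hat U-\mathbb 1\otimes x$ and $Z=\hat V-\mathbb 1\otimes g$ satisfy

$$
\begin{aligned}
X&=\hat Ca+h(\hat A\mathbb 1)\otimes F+(\hat Cd+\hat A\nu)+O(\varepsilon\xi),\\
Z&=G\big(\hat Ca+h(\hat A\mathbb 1)\otimes F\big)+O(\varepsilon\xi).
\end{aligned}
$$

The constraint yields $GX-Z=O(|X|^2)$, and $X=O(\varepsilon)$. The components of $\hat Cd+\hat A\nu$ are normal, so

$$
\hat Cd+\hat A\nu=O(\varepsilon\xi+\varepsilon|X|).
$$

Now insert (3.7) into the first line of (2.2) and use
$$Cd+A\nu=Ld+A\hat A^{-1}(\hat Cd+\hat A\nu).$$
Together with the formula for $X$ this gives $\xi+|X|=O(\theta+\varepsilon\xi+\varepsilon|X|)$. For small $\varepsilon$ we conclude that

$$
\xi+|X|=O(\theta),\qquad \nu=-\hat A^{-1}\hat Cd+O(\varepsilon\theta).
$$

The last line of (2.2) now becomes

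$$
y^+-e\otimes x=Sa+h(W\mathbb 1)\otimes F+Md+O(\varepsilon\theta),\qquad z^+-e\otimes g=O(\theta). \tag{3.8}
$$

We apply Lemma 3.1 with $\bar x=x$. Since $PMd=0$, (3.2) gives $x^+-x=O(\theta)$. Then $P(x^+)Md=O(\varepsilon\theta)$, and (3.3) gives $a^+=O(\theta)$ and $d^+=O(|d|+\theta)$. This proves (3.4).

For (3.6) we eliminate $\dot U,\dot V$ by the second line of (2.2). This gives the exact identities

$$
y^+-e\otimes x=M(a+d)+W\hat A^{-1}X,\qquad z^+-e\otimes g=MGa+W\hat A^{-1}Z .
$$

Therefore

$$
G(y^+-e\otimes x)-(z^+-e\otimes g)=GMd+O(\theta^2).
$$

In the new coordinates the left-hand side equals

$$
e\otimes\big[G(x^+-x)-g(x^+)+g(x)\big]+\big(G-G(x^+)\big)a^++Gd^+=Gd^++O(\theta^2).
$$

Multiplication by $G^\dagger$ proves (3.6). Finally, $Pd^+=(P-P(x^+))d^+=O(\varepsilon\theta)$. Hence $d^+=Md+O(\varepsilon\theta)$, and (3.5) follows from (3.8). ∎

We define the iteration by Lemma 3.2, starting from the coordinates given by Lemma 3.1 with $\bar x=u_0$. Call an index $n$ *regular* if all earlier indices are regular and

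$$
x_n\in K_\tau,\qquad h_n+|a_n|+|d_n|\le\varepsilon .
$$

Formula (3.6) determines only the part of $d_{n+1}$ that is normal at the old point $x_n$. To iterate it without loss, we transport a frame. Let $E_0\in\mathbb R^{N,l}$ have orthonormal columns that are normal at $x_0$. For regular $n$ put

$$
T_n=E_n^TQ(x_{n+1})E_n,\qquad E_{n+1}=Q(x_{n+1})E_nT_n^{-1/2}.
$$

Since $P$ is an orthogonal projector and $P(x_n)E_n=0$, we have

$$
T_n=I-\big(P(x_{n+1})E_n\big)^T\big(P(x_{n+1})E_n\big)=I+O(|x_{n+1}-x_n|^2). \tag{3.9}
$$

Thus $E_{n+1}$ is well defined for small $\varepsilon$. Its columns are orthonormal and normal at $x_{n+1}$, and $E_n^TE_{n+1}=T_n^{1/2}$. We set

$$
\delta_n=E_n^Td_n,\qquad w_n=a_n-q_n\otimes F(x_n),
$$

so that $d_n=E_n\delta_n$ and $e_*^Tw_n=0$.

The damped parts of these quantities are measured by the seminorms

$$
\|w\|_n=\sup_{j\ge0}\kappa^{-j}|\Pi S_{n+j-1}\cdots S_nw|,\qquad
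[\delta]_n=\sup_{j\ge0}\kappa^{-j}|L_{n+j}M_{n+j-1}\cdots M_n\delta| .
$$

By (B2)–(B4) they satisfy

$$
\begin{aligned}
|\Pi w|&\le\|w\|_n\le\Gamma|w|,&\qquad \|\Pi S_nw\|_{n+1}&\le\kappa\|w\|_n,\\
|L_n\delta|&\le[\delta]_n\le\Gamma|\delta|,& [M_n\delta]_{n+1}&\le\kappa[\delta]_n .
\end{aligned} \tag{3.10}
$$

Finally, let

$$
\gamma_n=|F(x_n)|,\qquad \omega_n=\|w_n\|_n+[\delta_n]_n,\qquad \theta_n=h_n\gamma_n+\omega_n .
$$

For regular $n$ we have $\theta_n=O(\varepsilon)$, and the quantity $\theta$ of Lemma 3.2 is $O(\theta_n)$.

**Lemma 3.3** *For regular $n$,*

$$
x_{n+1}-x_n=h_nF(x_n)+O(\omega_n+\varepsilon h_n\gamma_n), \tag{3.11}
$$

$$
\omega_{n+1}\le\kappa\omega_n+O(\varepsilon\theta_n), \tag{3.12}
$$

$$
\delta_{n+1}=M_n\delta_n+O(\theta_n^2). \tag{3.13}
$$

*Proof:* Multiply (3.6) by $E_n^T$. This gives $T_n^{1/2}\delta_{n+1}=M_n\delta_n+O(\theta_n^2)$. Since $\delta_{n+1}=O(\varepsilon)$, (3.9) yields (3.13).

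By (B2), the right-hand side of (3.5) equals
$$S_nw_n+(h_ne+q_{n+1})\otimes F(x_n)+O(\varepsilon\theta_n).$$
Applying $e_*^T$ gives (3.11). Applying $\Pi$ gives
$$w_{n+1}=\Pi S_nw_n+O(\varepsilon\theta_n),$$
because $q_{n+1}=O(h_n)$ by (B2) and $F(x_{n+1})-F(x_n)=O(\theta_n)$. Together with (3.10) and (3.13) this proves (3.12). ∎

The undamped part of $\delta_n$ enters neither $\omega_n$ nor $\theta_n$. We can therefore construct a Lyapunov function that ignores it.

Let $\hat\lambda=(GG^T)^{-1}G\nabla f$, and consider Fletcher's function

$$
\Phi=f-\hat\lambda^Tg+\tfrac\mu2|g|^2\in C^2,\qquad \nabla\Phi=P\nabla f-D\hat\lambda^Tg+\mu G^Tg .
$$

By (2.1) and (A2), $|F|$ is comparable to $|P\nabla f|+|g|$ on $K_\tau$. Moreover,

$$
\nabla\Phi^TF\le-|P\nabla f|^2+O\big(|g|(|P\nabla f|+|g|)\big)-\mu\eta|g|^2,
$$

where the constant in $O(\cdot)$ does not depend on $\mu$. We fix $\mu$ so large that, with some $c_0>0$,

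$$
\nabla\Phi^TF\le-2c_0|F|^2,\qquad |\nabla\Phi|+|g|=O(|F|)\qquad\text{on }K_\tau. \tag{3.14}
$$

**Lemma 3.4** *There are constants $c_1\ge1$ and $c_2,c_3>0$ such that, for small $\varepsilon$, the quantities*

$$
\chi_n=\gamma_n+c_1\omega_n,\qquad \Psi_n=\Phi(x_n)+c_2\omega_n\chi_n,\qquad H_n=|g(x_n)|+c_3\omega_n
$$

*satisfy, for regular $n$,*

$$
\Psi_{n+1}\le\Psi_n-\tfrac{c_0}2\,\theta_n\chi_n,\qquad h_n\chi_n\le\theta_n\le\chi_n, \tag{3.15}
$$

*and $H_n\le\tau$ implies $H_{n+1}\le\tau$.*

*Proof:* By (3.11) we have $\gamma_{n+1}\le(1+O(\varepsilon))\gamma_n+c'\omega_n$ with a constant $c'$. Take $c_1=\max\{1,c'/(1-\kappa)\}$. Then (3.12) gives $\chi_{n+1}\le(1+O(\varepsilon))\chi_n$, and hence

$$
\omega_{n+1}\chi_{n+1}\le\kappa\omega_n\chi_n+O(\varepsilon\theta_n\chi_n).
$$

For $c_1\varepsilon\le1$ we have $h_n\chi_n\le\theta_n\le\chi_n$ and

$$
\theta_n\chi_n\le h_n\gamma_n^2+2\omega_n\chi_n .
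$$

Taylor's formula, (3.11) and (3.14) give, for small $\varepsilon$,

$$
\begin{aligned}
\Phi(x_{n+1})-\Phi(x_n)&\le-2c_0h_n\gamma_n^2+O(\gamma_n\omega_n+\varepsilon h_n\gamma_n^2+\theta_n^2)\\
&\le-c_0h_n\gamma_n^2+c''\omega_n\chi_n
\end{aligned}
$$

with a constant $c''$. For $c_2=(c''+2c_0)/(1-\kappa)$ we obtain

$$
\Psi_{n+1}-\Psi_n\le-c_0(h_n\gamma_n^2+2\omega_n\chi_n)+O(\varepsilon\theta_n\chi_n).
$$

This implies (3.15) for small $\varepsilon$.

Next, (3.11) and $GF=-Bg$ give
$$g(x_{n+1})=(I-h_nB(x_n))g(x_n)+O(\omega_n+\varepsilon h_n).$$
By (A2) there is a constant $c'''$ with

$$
|g(x_{n+1})|\le(1-\eta h_n)|g(x_n)|+c'''\omega_n+O(\varepsilon h_n).
$$

Take $c_3=(c'''+1)/(1-\kappa)$ and add $c_3$ times (3.12). The coefficient of $\omega_n$ becomes $c_3-1+O(\varepsilon)$, which is at most $(1-\eta h_n)c_3$ for small $\varepsilon$. Thus
$$H_{n+1}\le(1-\eta h_n)H_n+c_4\varepsilon h_n .$$
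The last assertion follows once $\eta\varepsilon\le1$ and $c_4\varepsilon\le\eta\tau$. ∎

*Proof of Theorem 2.1 (i):* Fix $\varepsilon$ so small that the lemmas apply and that (3.12) implies

$$
\omega_{n+1}\le\tfrac{1+\kappa}2\,\omega_n+h_n\gamma_n \tag{3.16}
$$

for regular $n$. By Lemma 3.1, $x_0-u_0$, $a_0$, $d_0$ and $\omega_0$ are $O(\Delta)$. For small $h_*$ we therefore have $H_0\le\hat\tau+O(\Delta)\le\tau$, and the index $0$ is regular.

Suppose that $n$ is regular. By Lemma 3.4, $H_{n+1}\le\tau$, so $x_{n+1}\in K_\tau$. Since $\Psi_0$ and $\Psi_{n+1}$ are $O(1)$, summation of (3.15) gives

$$
\sum_{j\le n}h_j\gamma_j^2\le\sum_{j\le n}\theta_j\chi_j=O(1). \tag{3.17}
$$

Consequently $\sum_{j\le n}(h_j\gamma_j)^2=O(\Delta)$. The stable recursion (3.16), estimated in the maximum norm and in the $\ell^2$ norm, gives

$$
\omega_{n+1}=O(\Delta),\qquad \sum_{j\le n}\omega_j^2=O(\Delta).
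$$

Hence $\sum_{j\le n}\theta_j^2=O(\Delta)$. Now (3.13) and the first bound in (B4) yield

$$
|d_{n+1}|=|\delta_{n+1}|\le\Gamma|\delta_0|+O\Big(\sum_{j\le n}\theta_j^2\Big)=O(\Delta).
$$

Also $|a_{n+1}|\le\omega_{n+1}+\Gamma h_{n+1}\gamma_{n+1}=O(\Delta)$. Altogether,
$$h_{n+1}+|a_{n+1}|+|d_{n+1}|\le c_5\Delta$$
with $c_5$ independent of $n$. If $c_5h_*\le\varepsilon$, then $n+1$ is regular.

By induction all indices are regular. The assertions of (i) follow from (3.1), (3.17) and Lemma 3.2. ∎

## 4 Convergence of the discrete dynamics

We continue with the notation of Section 3. From now on constants may depend on the trajectory.

*Proof of Theorem 2.1 (ii):* By (3.15) and (3.17) we have $\sum\theta_n^2\le\sum\theta_n\chi_n<\infty$. So $\theta_n$, $\omega_n$ and $a_n$ tend to zero. Furthermore,

$$
|\gamma_{n+1}^2-\gamma_n^2|=O\big(\theta_n(\gamma_n+\theta_n)\big)=O(\theta_n\chi_n)
$$

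is summable, so $\gamma_n$ converges. Its limit is zero, because $\sum h_n\gamma_n^2<\infty$ and $\sum h_n=\infty$. By (3.14), $g(x_n)\to0$. The four limits stated in (ii) now follow from (3.1) and (3.4).

The decreasing bounded sequence $\Psi_n$ converges, and $\Psi_n-f(x_n)\to0$. Hence $f(x_n)$ converges. All accumulation points of $(x_n)$ are zeros of $F$. They form a connected set, since $(x_n)$ is bounded and $x_{n+1}-x_n\to0$. ∎

*Proof of Theorem 2.1 (iii):* Normalize $f(\bar u)=0$, so that $\Psi_n$ decreases to $0$. If $\Psi_n=0$ for some $n$, then (3.15) gives $\theta_j=0$ for $j\ge n$, and there is nothing to prove. So let $\Psi_n>0$ for all $n$.

For large $n$, apply Lemma 3.1 with $\bar x=x_n$, $y=e\otimes x_n$ and $z=0$. It provides a point $\tilde x_n\in K_0$ with
$$|\tilde x_n-x_n|=O(|g(x_n)|)=O(\gamma_n).$$
On $K_0$ we have $\Phi=f$ and $F=-P\nabla f$. Using (3.14), we find a constant $c_6$ with

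$$
\Psi_n\le f(\tilde x_n)+c_6\chi_n^2,\qquad |P(\tilde x_n)\nabla f(\tilde x_n)|\le c_6\chi_n .
$$

Choose $r_0>0$ such that (KL) applies within distance $2r_0$ of $\bar u$. Let $n$ be large and $|x_n-\bar u|\le r_0$. Either $c_6\chi_n^2\ge\Psi_n/2$, or $f(\tilde x_n)\ge\Psi_n/2$. In the second case (KL) and the monotonicity of $\varphi'$ give $c_6\varphi'(\Psi_n/2)\chi_n\ge1$. In both cases the concave function
$$\tilde\varphi(t)=c_7\big(\varphi(t/2)+\sqrt t\,\big),$$
with a suitable constant $c_7$, satisfies

$$
\tilde\varphi'(\Psi_n)\,\chi_n\ge1. \tag{4.1}
$$

Concavity and (3.15) now imply

$$
\tfrac{c_0}2\,\theta_n\le\tilde\varphi(\Psi_n)-\tilde\varphi(\Psi_{n+1}). \tag{4.2}
$$

Take a large $n_0$ with $|x_{n_0}-\bar u|\le r_0/2$. As long as the sequence stays within distance $r_0$ of $\bar u$, summation of (4.2) bounds the length travelled after time $n_0$ by $O(\tilde\varphi(\Psi_{n_0}))$. This is less than $r_0/2$ for large $n_0$. By induction, (4.2) holds for all $n\ge n_0$. Thus $\sum\theta_n<\infty$, $x_n\to\bar u$, and

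$$
|x_n-\bar u|+\theta_n=O(\tilde\varphi(\Psi_n)). \tag{4.3}
$$

By (3.4) the same bound holds for the distance of the stage values from $\bar u$.

If (KL) has exponent $\vartheta$, then $\tilde\varphi(t)=O(t^{1-\vartheta})$ and $\tilde\varphi'(t)=O(t^{-\vartheta})$. From (4.1) and (3.15) we get
$$\Psi_{n+1}\le\Psi_n-c_8h_n\Psi_n^{2\vartheta},\qquad n\ge n_0,$$
with $c_8>0$. For $\vartheta=\frac12$ this gives $\Psi_n=O(\exp(-c_8t_n))$. For $\vartheta>\frac12$, convexity of $t\mapsto t^{1-2\vartheta}$ gives
$$\Psi_{n+1}^{1-2\vartheta}-\Psi_n^{1-2\vartheta}\ge(2\vartheta-1)c_8h_n,$$
so $\Psi_n=O(t_n^{-1/(2\vartheta-1)})$. The rates follow from (4.3). ∎

*Proof of Theorem 2.1 (iv):* The products of the $M_n$ decay geometrically and $\theta_n\to0$. Hence (3.13) gives $d_n\to0$, and so $y_n\to e\otimes\bar u$. The assertion on $\Lambda^n$ follows from (3.4). ∎

*Proof of sufficiency in Theorem 2.2:* Exact starting values satisfy $\Delta=O(h)$. Theorem 2.1 (i) therefore bounds the multipliers uniformly in $n$ and $h$. In view of the examples in Section 2, (P1) follows from part (iii). Under the strict conditions $M$ has spectral radius less than one, and (P2) follows from parts (ii) and (iv). ∎

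**Remark:** A multistep method with (P1) still determines the limiting multiplier. Indeed, (2.4) gives $\sum_i\beta_i\dot u_{n+i}\to0$. Since $u_n\to\bar u$ and $\lambda_n$ is bounded, it follows that
$$\sigma(1)^{-1}\sum_i\beta_i\lambda_{n+i}\to\psi(\bar u).$$

## 5 Necessity of the stability conditions

All examples in this section have $l=1$ and $B=1$. They therefore belong to the class of [19], where $B$ is the product of $GG^T$ and a positive definite matrix.

We begin with a multistep method as in Theorem 2.2 (a). Let $v_n=v_n(h)$ be the solution of

$$
\sum_i\alpha_iv_{n+i}=-h\sum_i\beta_iv_{n+i},\qquad v_j=\exp(-jh)\quad(0\le j<k).
$$

This is the $v$-component of (2.4) for every problem with $B=1$ and $g(u_0)=1$.

Let $\mathcal X$ be the Fréchet space of smooth functions on $\mathbb R$ with support in $[\frac13,\frac23]$. For $p\in\mathcal X$ put
$$\hat p_h(\zeta)=\sum_{n\ge0}p(v_n(h))\,\zeta^{-n}.$$
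For any other sequence $(\mu_n)$ we write $\hat\mu(\zeta)=\sum_{n\ge0}\mu_n\zeta^{-n}$.

**Lemma 5.1** *Suppose that $v_n(h)\to0$ as $n\to\infty$, for all small $h>0$. Then*

$$
\sup_n|v_n(h)-\exp(-nh)|\to0\qquad(h\to0). \tag{5.1}
$$

*Moreover, for every $\zeta_0\ne0$ there are $p\in\mathcal X$, arbitrarily small in $C^1$, and a sequence of step sizes $h\to0$ along which $\hat p_h(\zeta_0)\ne0$.*

*Proof:* The unimodular zeros $\zeta_1=1,\zeta_2,\dots$ of $\rho$ are simple. They continue to simple zeros $\zeta_j(h)$ of $\rho+h\sigma$, and $\zeta_1(h)=1-h+O(h^2)$ by consistency. The other zeros stay in a fixed disc of radius less than one.

The corresponding spectral projections of the companion matrix are continuous in $h$, and the starting vector tends to the eigenvector $\mathbb 1$. Therefore
$$v_n=\sum_j b_j(h)\zeta_j(h)^n+o(1)\qquad(h\to0)$$
uniformly in $n$, with $b_1(h)\to1$ and $b_j(h)\to0$ for $j\ne1$. Since $v_n\to0$, we have $|\zeta_j(h)|<1$ whenever $b_j(h)\ne0$. This proves (5.1).

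It follows that, for small $h$, some $v_n$ lies in $(\frac13,\frac23)$, and $|v_n|<\frac13$ for $nh\ge2$. In particular, $\hat p_h$ is a finite sum.

All $v_n(h)$ are analytic on a common interval around $h=0$, and consistency gives $v_n'(0)=-n$. Hence the $v_n(h)$ are pairwise distinct except for countably many $h$. Choose a sequence $h\to0$ that avoids these exceptions. For each of its members, $p\mapsto\hat p_h(\zeta_0)$ is a nonzero continuous real-linear map on $\mathcal X$, so its kernel is nowhere dense. By Baire's theorem some $p$ lies in none of these kernels. We may scale it to be as small as we wish. ∎

*Proof of necessity in Theorem 2.2 (a) and the multistep part of (c):* Assume (P1). For $p\in\mathcal X$ with $\max|p'|<1$, consider the problem

$$
N=1,\quad D=\mathbb R,\quad f=0,\quad g=(\mathrm{id}+p)^{-1},\quad\tau=2,\quad u_0=1. \tag{5.2}
$$

Its only equilibrium is $0$. It is hyperbolic, since $F(u)=-u$ near $0$. The constraint forces $u_n=v_n+p(v_n)$. Taking $p=0$, we see from (P1) that $v_n\to0$ for all small $h$. Thus Lemma 5.1 applies.

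*The conditions on $\sigma$.* Let $\zeta_0$ be a zero of $\sigma$ with $|\zeta_0|\ge1$, and take $p$ and $h$ from Lemma 5.1. Write $\dot u_n=g'(u_n)\lambda_n=-v_n+\mu_n$. Then (2.4) gives

$$
h\sum_i\beta_i\mu_{n+i}=\sum_i\alpha_ip(v_{n+i}).
$$

For small $h$, the function $p$ vanishes near the starting values. So $\mu_j=0$ for $j<m$ and $p(v_j)=0$ for $j<k$. Consequently, for large $|\zeta|$,

$$
h\sigma(\zeta)\hat\mu(\zeta)=\rho(\zeta)\hat p_h(\zeta).
$$

Since $\rho(\zeta_0)\hat p_h(\zeta_0)\neq0$, the rational function $\hat\mu$ has a pole at $\zeta_0$. Its order is the multiplicity of $\zeta_0$.

By (P1), the sequence $\mu_n$ is bounded. Thus $\hat\mu$ is holomorphic for $|\zeta|>1$ and is $O((|\zeta|-1)^{-1})$ as $|\zeta|\downarrow1$. Therefore $|\zeta_0|=1$ and $\zeta_0$ is simple. Under (P2) we even have $\mu_n\to0$, so $\hat\mu=o((|\zeta|-1)^{-1})$, and no such $\zeta_0$ can exist.

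So far we have used only problems with a hyperbolic equilibrium. This proves the multistep part of (c).

*Strict stability.* Suppose that $\rho(\zeta_0)=0$ with $|\zeta_0|=1$ and $\zeta_0\ne1$. Take $p$ and $h$ from Lemma 5.1.

Choose a smooth simple closed curve in $\mathbb R^2$ which contains $[-3,3]\times\{0\}$ and has a tubular neighbourhood $D$ of radius $4$. Let $g$ be the signed distance from the curve, oriented so that $g(u)=u^{(2)}$ on $[-3,3]^2$, where $u=(u^{(1)},u^{(2)})$. Let $\phi$ be smooth with support in $(-3,3)$ and $\phi(t)=t$ on $[-2,2]$. Put

$$
f(u)=-\phi(u^{(1)})\,p(u^{(2)}),\qquad \tau=2,\qquad u_0=(0,1). \tag{5.3}
$$

The function $f$ vanishes on the curve, so (KL) holds trivially and the problem is admissible. On $[-2,2]^2$ the first equation of (1.1) contains $\dot u^{(1)}=p(u^{(2)})$. The exact starting values are $u_j=(0,v_j)$.

Define $\xi_n$ by

$$
\sum_i\alpha_i\xi_{n+i}=h\sum_i\beta_ip(v_{n+i}),\qquad \xi_0=\dots=\xi_{k-1}=0 .
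$$

Zero-stability and (5.1) give
$$\sup_n|\xi_n|=O\Big(h\sum_n|p(v_n)|\Big)=O(\max|p|),$$
uniformly in small $h$. We take $p$ so small that $\sum_{i<k}|\alpha_i|\,\sup_n|\xi_n|\le1$.

Now consider the solution provided by (P1). Its multipliers are bounded uniformly in $n$ and $h$, and hence so is $\dot u_n$. We claim that $u_n=(\xi_n,v_n)$ for all $n$. If this holds up to the index $n+k-1$, then
$$u_{n+k}=-\sum_{i<k}\alpha_i(\xi_{n+i},v_{n+i})+O(h).$$
The first component has modulus at most $1+O(h)$, and the second equals $v_{n+k}+O(h)$. By (5.1), $u_{n+k}\in[-2,2]^2$ for small $h$. The scheme then gives $u_{n+k}=(\xi_{n+k},v_{n+k})$, which proves the claim.

We have $\rho\hat\xi=h\sigma\hat p_h$ and $\sigma(\zeta_0)\ne0$, so $\hat\xi$ has a pole at $\zeta_0$. On the other hand, (P1) says that $\xi_n$ converges. As $\zeta_0\ne1$, this implies $(t-1)\hat\xi(t\zeta_0)\to0$ for $t\downarrow1$, a contradiction. ∎

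*Proof of necessity in Theorem 2.2 (b) and the Runge-Kutta part of (c):* Let $R_\infty=R(\infty)$ satisfy $|R_\infty|\ge1$, and put $\hat b^T=b^TA^{-1}$. Define rational functions of $h$ by

$$
(R_1,\dots,R_s)^T=(I+hA)^{-1}\mathbb 1,\qquad R_0=1-h\sum_{i=1}^sb_iR_i=R_\infty+\sum_{i=1}^s\hat b_iR_i .
$$

For $B=1$ we then have $v_n=R_0^nv_0$ and $V_i^n=R_iv_n$. Put

$$
\Theta_j=R_0^j-R_\infty-\sum_{i=1}^s\hat b_iR_i^j,\qquad j\ge1 .
$$

We have $\Theta_1\equiv0$, and we claim that $\Theta_j\not\equiv0$ for some $j\ge2$.

The functions $R_1,\dots,R_s$ equal $1$ at $h=0$ and vanish at infinity, while $R_0=1-h+O(h^2)$. So none of them is constant, and there is an $h$ at which all of them are finite and different from $1$. If every $\Theta_j$ vanished there, then
$$\pi(R_0)=R_\infty\pi(1)+\sum_i\hat b_i\pi(R_i)$$
for every polynomial $\pi$ with $\pi(0)=0$. Choose $\pi$ with $\pi(1)=1$ and with zeros $0,R_0,\dots,R_s$. This gives $R_\infty=0$, a contradiction, and the claim is proved.

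Fix such a $j$. The map $\phi(v)=v+v^j$ is a diffeomorphism of $(-\frac12,\frac12)$ onto an interval $D$. Take
$$f=0,\qquad g=\phi^{-1},\qquad \tau=\tfrac13,\qquad u_0=\phi(v_0),\quad v_0=\tfrac14 .$$
This problem is analytic, and its only equilibrium $0$ is hyperbolic.

Every solution of the scheme satisfies $U_i^n=\phi(V_i^n)$ and $u_{n+1}=R_\infty u_n+\sum_i\hat b_iU_i^n$. Hence $\mu_n=u_n-\phi(v_n)$ obeys
$$\mu_{n+1}=R_\infty\mu_n-\Theta_jv_n^j,\qquad\mu_0=0 .$$
For all small $h>0$ we have $0<R_0<1$ and $\Theta_j\ne0$, and therefore

$$
u_n=\phi(v_n)-\Theta_jv_0^j\,\frac{R_\infty^n-R_0^{jn}}{R_\infty-R_0^j}.
$$

If $|R_\infty|=1$, then $u_n$ does not tend to $0$, and (P2) fails. If $|R_\infty|>1$, then $u_n$ is unbounded while $U^n\to0$. Since $h\dot U^n=A^{-1}(U^n-\mathbb 1u_n)$ and $\dot U_i^n=g'(U_i^n)\Lambda_i^n$, the multipliers are unbounded, and (P1) fails. ∎

**Remark:** The stability hypotheses of Theorem 2.1 are also necessary for general schemes (2.2) with constant coefficients and constant step size, provided (B1) and (B2) hold and $S$ is power bounded. To see this, suppose that assertions (i) and (ii) hold for all problems, and take $u_0=0$ and $z_0=0$.

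For problem (5.2) with $p=0$ and any small $y_0$, we have $y_n=M^ny_0$ and $U^n=LM^ny_0$. So (i) shows that $M$ is power bounded, and (ii) shows that $LM^n\to0$.

For problem (5.3) with $p=0$, take a small $y_0$ whose components lie on the first axis. The locally unique solution is $y_n=S^ny_0$ with $\Lambda^n=0$, and it stays near the origin. So (ii) gives $\Pi S^n\to0$.

In finite dimensions both limits are attained at a geometric rate. This yields (B3) and (B4).
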